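\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bR{\mathbf{R}}\def\bE{\mathbf{E}}\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bT{\mathbf{T}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cW{\mathcal{W}}\def\cX{\mathcal{X}}
\def\mn{\mathfrak{n}}\def\ms{\mathfrak{s}}\def\mm{\mathfrak{m}}
\def\Tr{\mathop{\rm Tr}}\def\Diag{\mathop{\rm Diag}}\def\argmin{\mathop{\rm argmin}}
\def\Opt{{\rm Opt}}\def\Risk{{\rm Risk}}\def\RiskOpt{{\rm RiskOpt}}\def\Neg{{\rm neg}}
\def\qed{\hfill$\square$\par\smallskip}

\begin{document}
\title{Near-minimax linear estimates\\ from polylogarithmically many regressions}
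\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear and polyhedral estimates are known to be nearly minimax in linear inverse problems on ellitopes. Their design is a semidefinite program, and the First Order method proposed for it in \cite{BJN} needs a full eigenvalue decomposition at each of a data-dependent number of steps. We show that semidefinite programming can be replaced here by regression. We prove that (a) whatever the data, the design problem is solved within an absolute constant factor by polylogarithmically many penalized least squares problems, each with polylogarithmically many vector unknowns, and (b) the resulting weights define a near-minimax estimate which is a cascade of logarithmically many ridge regressions. No matrix variable, contrast matrix or eigenvalue decomposition is ever computed. The reduction rests on Stein's identity and extends from ellitopes to balls of 2-smooth norms.
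\end{abstract}

\section{Introduction}
Our subject is the computational price of minimax estimation in the following problem. One observes
\begin{equation}\label{obs}
\omega=Ax+\xi\in\bR^m,
\end{equation}
where $\xi$ is random noise and $x$ is an unknown point of a known convex set $\cX\subset\bR^n$. The task is to estimate $Bx\in\bR^\nu$ in a given norm $\|\cdot\|$. The matrices $A$ and $B$ are arbitrary.

Juditsky and Nemirovski \cite{JN18,JN20,PUP} proved that suitable linear and polyhedral estimates are minimax up to logarithmic factors when $\cX$ and the unit ball of the conjugate norm are \emph{ellitopes}.\footnote{The definition is given in Section \ref{sec:problem}. Typical examples are bounded intersections of centered elliptic cylinders, and $\ell_p$-balls with $p\ge2$.} Both estimates come from a semidefinite program. Its variables are $d$ weights, one per quadratic constraint of the two ellitopes, and dense matrices. The size of this program is the main obstacle to using the theory. Bekri, Juditsky and Nemirovski \cite{BJN} showed that the two design problems are equivalent within a factor 2, minimized over the matrix variable in closed form, and applied a bundle method to the weights. Matrices still govern the cost of their method. Every step is an $n\times n$ eigenvalue decomposition, the bound on the number of steps depends on the data through a Lipschitz constant, and the output is a dense contrast matrix. The polynomial time estimates of Neykov \cite{Ney} for certain type 2 bodies also rely on repeated eigenvalue decompositions.

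By comparison, penalized least squares involves only vectors, but it can be far from minimax. We show that the two cost essentially the same.
\begin{itemize}
\item The design problem is solved within an absolute constant factor by a polylogarithmic number of strongly convex penalized least squares problems (Theorem \ref{th:main}). This number depends only on the dimensions and on the confidence level.
\item Given the weights, $\lceil\log_2\nu\rceil+1$ ridge regressions produce a near-minimax estimate (Theorem \ref{th:cascade}).
\item The same reduction yields near-minimax estimates for 2-smooth norms, where no semidefinite description need be available (Theorem \ref{th:smooth}).
\end{itemize}
For dense data, the entire design then costs, up to logarithms, as much as \emph{one} step of the method of \cite{BJN}. For banded data it takes $\widetilde O(n^{3/2})$ operations and $\widetilde O(n)$ memory, which is less than it takes to write down a contrast matrix.

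The difficulty is already present when $A=0$. The design problem is then a covering semidefinite program, and standard First Order methods take a number of steps polynomial in its ``width,'' which can be of order $d$ even after preconditioning. Width-independent methods exist for packing programs \cite{ALO}. A proposed extension to covering programs turned out to contain an error, see \cite{JLLPT,JLM}. We truncate the matrices so that the width becomes constant. We then show that weights fitted to a few Gaussian vectors are, after truncation, as good as the best weights for the underlying covariance matrix (Proposition \ref{pr:key}). This is the main new ingredient. Its proof uses Stein's identity \cite{Stein}, and it is close in spirit to the projection of a Gaussian vector onto a convex body in \cite{Rot}. The other tools are known: matrix multiplicative weights \cite{AK,WK} and their randomized versions \cite{BBN}, the use of the previous solution as a preconditioner \cite{JLM}, and the simulation of spectral filters by ridge regression \cite{FMMS}.

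Section \ref{sec:est} recalls the design problem, rewrites its objective as a count of negative eigenvalues, and introduces the cascade estimate. Section \ref{sec:design} describes the regression problem and states the main results. The algorithm is presented and analysed in Appendix \ref{app:alg}. The remaining proofs are in Appendices \ref{app:two} and \ref{app:three}.

\section{Estimates and their design problem}\label{sec:est}
\subsection{Estimation problem}\label{sec:problem}
We normalize the noise level in (\ref{obs}) so that $\xi\sim\cN(0,I_m)$,\footnote{Our upper bounds on the risks of linear estimates use only $\bE\xi=0$ and $\bE\xi\xi^T\preceq I$.} assume that $B\neq0$, and put
\[
\Risk[\widehat w]=\sup_{x\in\cX}\bE\|\widehat w(Ax+\xi)-Bx\|,\qquad \RiskOpt=\inf_{\widehat w}\Risk[\widehat w],
\]
the infimum being over all estimates. Let $\cB_*$ be the unit ball of the norm $\|\cdot\|_*$ conjugate to $\|\cdot\|$. Unless stated otherwise, $\cX$ and $\cB_*$ are basic ellitopes:
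\begin{align*}
\cX&=\{x:\exists t\in\cT:\ x^TT_kx\le t_k,\ k\le K\},\\
\cB_*&=\{u:\exists s\in\cS:\ u^TS_\ell u\le s_\ell,\ \ell\le L\}.
\end{align*}
Here $T_k,S_\ell\succeq0$, $\sum_kT_k\succ0$ and $\sum_\ell S_\ell\succ0$. The sets $\cT\subset\bR^K_+$ and $\cS\subset\bR^L_+$ are convex and compact, have nonempty interiors, and contain along with each point all smaller nonnegative vectors.

Let $N=\nu+n$ and $d=L+K$. We write $z=[u;x]\in\bR^N$ and $y=[\lambda;\mu]\in\bR^d_+$, and set $\Lambda(\lambda)=\sum_\ell\lambda_\ell S_\ell$, $\Xi(\mu)=\sum_k\mu_kT_k$,
\[
\bT(y)=\sum_{k=1}^dy_k\bT_k:=\Diag\{\Lambda(\lambda),\Xi(\mu)\},\quad
\bA=\Diag\{0,A^TA\},\quad
\bB=\frac12\begin{bmatrix}0&B\\B^T&0\end{bmatrix}.
\]
``Block-diagonal'' always refers to this splitting of $\bR^N$. Let $\phi$ be the support function of $\cW=\cS\times\cT$. After rescaling the constraints, $\phi$ equals 1 on each basic orth, so that
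\begin{equation}\label{norm}
\|y\|_\infty\le\phi(y)\le\|y\|_1\qquad\forall y\ge0.
\end{equation}
For a symmetric $N\times N$ matrix $X$, put
\[
\tau[X]=\inf\big\{\Tr(\Theta):\ \Theta\succeq0,\ X+\Diag\{0,A^T\Theta A\}\succeq0\big\}\in[0,+\infty].
\]
This function is subadditive, positively homogeneous and $\succeq$-nonincreasing. The \emph{design problem} is
\begin{equation}\label{design}
\Opt=\min_{y\ge0}\big\{\Upsilon(y):=\phi(y)+\tau[\bT(y)+\bB]\big\}.
\end{equation}
We use two known facts, see \cite[Section 2]{BJN} and \cite[Propositions 4.14 and 4.16]{PUP}. First,
\begin{equation}\label{lower}
\Opt\le O(1)\sqrt{\ln(K+1)\ln(L+1)}\,\RiskOpt,
\end{equation}
where $O(1)$ denotes an absolute constant. Second, a vector $y>0$ and a matrix $\Theta$ attaining $\tau[\bT(y)+\bB]$ yield a linear estimate with risk at most $2\Upsilon(y)$. The eigenvectors of the same $\Theta$ form the contrast of the polyhedral estimate.

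Below, $\langle X,Y\rangle=\Tr(XY)$, $\|z\|_M^2=z^TMz$, and $\one$ is the all-ones vector.

\subsection{From the matrix variable to a count of eigenvalues}
Let $\Neg(X)$ be the number of negative eigenvalues of $X$. The following form of the partial minimization of \cite{BJN} does not involve the inverse of $A$.
\begin{lemma}\label{le:count}
For every symmetric $X$ one has $\tau[X]=\int_0^\infty\Neg(X+t\bA)\,dt$. If this value is finite, the infimum defining $\tau[X]$ is attained.
\end{lemma}
For $P\succeq0$ let $\mn_P(t)=\Neg(P+\bB+t\bA)$. This function is nonincreasing. It does not exceed $\nu$, because $z^T\bB z=0$ when $u=0$. Hence, on any grid $t_j=2^jt_0$, $0\le j\le J$,
\begin{equation}\label{dyadic}
\begin{array}{ll}
(a)&\sum_jt_j\mn_P(t_j)\le2\tau[P+\bB],\\[2pt]
(b)&\mn_P(t_J)=0\ \Rightarrow\ \tau[P+\bB]\le\nu t_0+\sum_jt_j\mn_P(t_j).
\end{array}
\end{equation}
When $P=\Diag\{\Lambda,\Xi\}\succ0$, taking a Schur complement shows that $\mn_P(t)$ is the number of eigenvalues greater than 1 of
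\begin{equation}\label{W}
W(P,t)=\tfrac14\Lambda^{-1/2}B(\Xi+tA^TA)^{-1}B^T\Lambda^{-1/2}.
\end{equation}

\subsection{The cascade estimate}
Let $P=\Diag\{\Lambda,\Xi\}\succ0$ and $\rho>0$. Put $J_0=\lceil\log_2\nu\rceil$ and $\rho_j=2^{j-J_0}\rho$. The \emph{cascade estimate} is $\widehat w(\omega)=Bx_0$, where
\begin{align*}
x_{J_0}&=\argmin_x\big\{x^T\Xi x+\rho\|Ax-\omega\|_2^2\big\},\\
x_j&=\argmin_x\big\{x^T\Xi x+\rho_j\|Ax-\omega\|_2^2+\tfrac14\|B(x-x_{j+1})\|^2_{\Lambda^{-1}}\big\},\quad j=J_0-1,\dots,0.
\end{align*}
Each regression halves the weight of the observation and is anchored at the previous output. The estimate is linear in $\omega$. Set
\[
\ms[P]=\max\{z^TPz:\ z\in\cB_*\times\cX\},
\]
and note that $\ms[\bT(y)]\le\phi(y)$.
\begin{theorem}\label{th:cascade}
Let $\cX$ be any compact set and $\|\cdot\|$ any norm. If $\rho\ge\ms[P]+\tau[P+\bB]$, then the cascade estimate satisfies
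\[
\sup_{x\in\cX}\bE\|\widehat w(Ax+\xi)-Bx\|^2\le40(J_0+1)\rho^2.
\]
\end{theorem}
Thus the matrix $\Theta$ is not needed. It suffices to find good weights $y$.

\section{Designing estimates by regression}\label{sec:design}
\subsection{Setting up the regression problem}\label{sec:setup}
Fix a level $R>0$ and a tolerance $\delta\in(0,1/8]$, and put
\begin{equation}\label{param}
\begin{array}{c}
c=3/\delta,\qquad J=\lceil\log_2(11\nu/\delta)\rceil,\qquad t_j=2^jR/\nu\quad(0\le j\le J),\\[2pt]
q=1+\lceil\delta^{-1}\ln(d/\delta)\rceil,\qquad q'=q/(q-1),\qquad r=\lceil2q/\delta\rceil.
\end{array}
\end{equation}

\paragraph{Smoothed gauge.} For a positive vector $v\in\bR^d$, let
\[
\theta(v)=\min_{0<s\in\cW}\theta_s(v),\quad \theta_s(v)=\Big(\sum_ks_k^{1-q}v_k^q\Big)^{1/q},\quad
a_k(v)=\Big(\frac{v_k}{s_k(v)\theta(v)}\Big)^{q-1},
\]
where $s(v)$ is the unique minimizer. If $\cW$ is the unit box, then $\theta(v)=\|v\|_q$. Closed forms also exist when $\cS$ and $\cT$ are nonnegative parts of $\ell_p$-balls.
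\begin{lemma}\label{le:gauge}
Let $\cA=\{a\ge0:\phi(a^{q'})\le1\}$, the power being taken entrywise. Then

{\rm(i)} $\theta(v)=\max_{a\in\cA}a^Tv$, and the maximum is attained at $a(v)=\nabla\theta(v)$;

{\rm(ii)} $\{a\ge0:\phi(a)\le1\}\subset\cA\subset\{a\in[0,1]^d:\phi(a)\le1+3\delta\}$;

{\rm(iii)} $\|a(v)-a(v')\|_2\le2qd\|v-v'\|_2$ whenever $v,v'\ge d^{-1}\one$.
\end{lemma}

\paragraph{Regression problem.} Its data are a matrix $M\succ0$ and vectors $\zeta_{ji}\in\bR^N$, $0\le j\le J$, $1\le i\le r$. The problem, in variables $Z=\{z_{ji}\}$, is
\begin{equation}\label{reg}
\begin{array}{c}
\displaystyle\cE(\zeta)=\min_Z\Big\{R\,\theta(v(Z))+\sum_{j,i}\frac{t_j}{r}\Big[t_jz_{ji}^T\bA z_{ji}+c\|z_{ji}-\zeta_{ji}\|_M^2\Big]\Big\},\\
\displaystyle v_k(Z)=\frac1d+\sum_{j,i}\frac{t_j}{r}z_{ji}^T\bT_kz_{ji}.
\end{array}
\end{equation}
This is a least squares problem whose convex penalty is a smoothed squared gauge of the ellitopes. Its \emph{weights} are $y(\zeta)=R\,a(v(Z^*))$, where $Z^*$ is the minimizer. Exact minimization is not required. By \emph{solving} (\ref{reg}) we mean finding $\widetilde y$ such that
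\begin{equation}\label{approx}
\delta R/d\le\widetilde y_k-y_k(\zeta)\le2\delta R/d,\qquad k\le d.
\end{equation}

\paragraph{Truncation.} For $P\succeq0$, let $D_j[P]$ be the parallel sum of $P+t_j\bA$ and $cM$:
\begin{equation}\label{D}
\begin{array}{rcl}
h^TD_j[P]h&=&\min_g\big\{g^T(P+t_j\bA)g+c\|g-h\|_M^2\big\},\\[2pt]
D_j[P]&=&cM-c^2M(P+t_j\bA+cM)^{-1}M.
\end{array}
\end{equation}
By the first formula, $D_j[P]$ is $\succeq$-concave and nondecreasing in $P$, and
\begin{equation}\label{Dbounds}
0\preceq D_j[P]\preceq cM,\qquad D_j[P]\preceq P+t_j\bA.
\end{equation}
For a collection $Q=\{Q_j\succeq0\}$, let $\Gamma_Q(P)=\sum_jt_j\langle Q_j,D_j[P]\rangle$.

The function $\Gamma_Q$ depends on full covariance matrices, while (\ref{reg}) sees only $r$ vectors per matrix. Nevertheless, one regression problem suffices to maximize it, in the following sense.
\begin{proposition}\label{pr:key}
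Let $\zeta_{ji}\sim\cN(0,Q_j)$ be independent, with $Q_j\succ0$. Then for every $y^*\ge0$ with $\phi(y^*)\le R$,
\[
\bE\,\Gamma_Q\big((1+\delta)\bT(y(\zeta))\big)\ \ge\ \Gamma_Q(\bT(y^*))-R.
\]
\end{proposition}
{\bf Proof.} The function $\cE$ is a Moreau envelope of a convex function, so its gradient is Lipschitz continuous. Write $y=y(\zeta)$, $v=v(Z^*)$, and let $z_{ji}$ be the components of $Z^*$.

{\bf 1.} The optimality conditions in (\ref{reg}) are $(\bT(y)+t_j\bA)z_{ji}=cM(\zeta_{ji}-z_{ji})$. So $z_{ji}$ is the minimizer in (\ref{D}) for $P=\bT(y)$ and $h=\zeta_{ji}$. Since $R\theta(v)=y^Tv$, we get
\[
\nabla_{ji}\cE(\zeta)=\frac{2t_j}{r}D_j[\bT(y)]\zeta_{ji},\qquad
\cE(\zeta)=\frac{\|y\|_1}{d}+\sum_{j,i}\frac{t_j}{r}\zeta_{ji}^TD_j[\bT(y)]\zeta_{ji}.
\]
As $\|y\|_\infty\le R$, this gives $\frac12\zeta^T\nabla\cE(\zeta)\ge\cE(\zeta)-R$. By Lemma \ref{le:gauge}, $R\theta(v')\ge(y^*)^Tv'$ for all $v'>0$, whence $\cE(\zeta)\ge\sum_{j,i}\frac{t_j}{r}\zeta_{ji}^TD_j[\bT(y^*)]\zeta_{ji}$. Take expectations and apply Stein's identity to the Lipschitz map $\nabla\cE$:
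\begin{equation}\label{stein}
\sum_{j,i}\bE\big\langle Q_j,\tfrac12\nabla^2_{ji}\cE(\zeta)\big\rangle=\tfrac12\bE\,\zeta^T\nabla\cE(\zeta)\ge\Gamma_Q(\bT(y^*))-R.
\end{equation}
Here $\nabla^2_{ji}\cE$ is a diagonal block of the Hessian, which exists almost everywhere.

{\bf 2.} Fix a point $\zeta$ where the Hessian exists, a pair $(j,i)$, and $g,h\in\bR^N$. In the objective of (\ref{reg}) at $Z^*$, replace $\zeta_{ji}$ by $\zeta_{ji}+\varepsilon h$, $z_{ji}$ by $z_{ji}+\varepsilon g$, and $\theta$ by $\theta_s$ with $s=s(v)$. The resulting smooth function of $\varepsilon$ majorizes the value of $\cE$ at the perturbed $\zeta$, with equality at $\varepsilon=0$. With $a=a(v)$ we have
\begin{equation}\label{hess}
\nabla\theta_s(v)=a,\qquad\nabla^2\theta_s(v)=(q-1)\Big[\Diag\Big\{\frac{a_k}{v_k}\Big\}-\frac{aa^T}{\theta(v)}\Big].
\end{equation}
Put $w=t_j/r$ and $\pi_k^{ji}=wz_{ji}^T\bT_kz_{ji}/v_k$. By (\ref{hess}) and the Cauchy inequality, the coefficient of $\varepsilon^2$ in $R\theta_s$ is at most
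\[
\sum_ky_k\Big[wg^T\bT_kg+\frac{2(q-1)w^2(z_{ji}^T\bT_kg)^2}{v_k}\Big]\le w\,g^T\bT(y^{ji})g,\qquad y_k^{ji}:=y_k(1+2q\pi^{ji}_k).
\]
Therefore $\frac12h^T\nabla^2_{ji}\cE\,h\le w\big[g^T(\bT(y^{ji})+t_j\bA)g+c\|g-h\|_M^2\big]$. Minimizing over $g$ gives $\frac12\nabla_{ji}^2\cE\preceq\frac{t_j}{r}D_j[\bT(y^{ji})]$.

{\bf 3.} Since $\sum_i\pi_k^{ji}\le1$, we have $\frac1r\sum_iy^{ji}\le(1+2q/r)y\le(1+\delta)y$. Concavity and monotonicity of $D_j$ yield $\sum_i\frac12\nabla^2_{ji}\cE\preceq t_jD_j[(1+\delta)\bT(y)]$. Substitute this into (\ref{stein}).\qed

\subsection{Main result}
We assume that factorizations $\bT_k=U_k^TU_k$ are given, and set $U=[U_1;\dots;U_d]$. Arithmetic is exact. An \emph{elementary operation} is one of the following:
\begin{itemize}
\item a linear-time operation on vectors, including drawing a standard Gaussian vector;
\item multiplication of a vector by $A$, $B$, $U$ or their transposes;
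\item a \emph{ridge solve}, that is, solving a linear system with matrix $\Lambda(\lambda)$ or $\Xi(\mu)+tA^TA+t'B^T\Lambda(\lambda)^{-1}B$, where $\lambda,\mu>0$ and $t,t'\ge0$.
\end{itemize}
In all regression problems below, $M=\bT(y)+\Diag\{0,\frac14B^T\Lambda(\lambda)^{-1}B\}$ with some $y=[\lambda;\mu]>0$, so $M$ is stored as a vector.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1/8]$, $\beta\in(0,1)$ and $\cL=\ln\frac{Nd}{\delta\beta}$. There are randomized algorithms with the following properties, for all $A$, $B$ and all basic ellitopes $\cX$, $\cB_*$.

{\rm(i)} Given $R>0$, the first algorithm solves $O(\delta^{-8}\cL^3)$ regression problems, performs ${\rm poly}(\cL/\delta)$ further elementary operations, and returns $y>0$ with $\phi(y)\le(1+23\delta)R$. If $R\ge\Opt$, then $\tau[\bT(y)+\bB]\le22R/\delta$ with probability at least $1-\beta$.

{\rm(ii)} The second algorithm uses $\delta=1/8$ and needs no information on $\Opt$. It solves $O(\cL^4)$ regression problems, performs ${\rm poly}(\cL)$ further elementary operations, and returns $y>0$ and $\rho$ such that, with probability at least $1-\beta$,
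\[
\Upsilon(y)\le\rho\le O(1)\,\Opt.
\]

{\rm(iii)} Each of these regression problems can be solved with an expected number $\sqrt d\,{\rm poly}(\cL/\delta)$ of elementary operations and evaluations of $a(\cdot)$. The ridge solves of the entire run then involve only ${\rm poly}(\cL/\delta)$ distinct matrices, and only ${\rm poly}(\cL/\delta)$ vectors are stored.
\end{theorem}
Item (ii), Theorem \ref{th:cascade} and (\ref{lower}) immediately give the statistical conclusion.
\begin{corollary}\label{co:main}
With probability at least $1-\beta$, the cascade estimate with $P=\bT(y)$ and $\rho$ from Theorem \ref{th:main}(ii) satisfies
\[
\Risk[\widehat w]\le O(1)\sqrt{\ln(K+1)\ln(L+1)\ln(2\nu)}\;\RiskOpt.
\]
\end{corollary}

\paragraph{Remarks.}
\begin{itemize}
\item The factor in Corollary \ref{co:main} has the same form as the one known for the polyhedral estimate at fixed reliability \cite[Proposition 5.10]{PUP}, with $\nu$ in place of $m$. If dense linear algebra is affordable, one can compute $\Theta$ from $y$ once, as in the proof of Lemma \ref{le:count}. This gives the polyhedral contrast, and a linear estimate whose factor is that of (\ref{lower}).
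\item Suppose that $m$, $n$, $\nu$ and the number of rows of $U$ are $O(\bar n)$, and that $a(\cdot)$ is available in closed form. For dense data the design takes $\widetilde O(\bar n^3)$ arithmetic operations, where $\widetilde O$ hides powers of $\cL$. If elementary operations cost $O(\bar n)$, it takes $\widetilde O(\sqrt d\,\bar n)$ operations and $\widetilde O(\bar n)$ memory. An example is one-dimensional deconvolution with a kernel of bounded length, $B=I$, pointwise bounds on the signal and its differences of fixed order, and $\ell_p$-loss with $1\le p\le2$.
\item Convex optimization over the ellitope cannot be avoided. For $A=0$, $B=b^T$ and $\|\cdot\|=|\cdot|$, Lagrange duality gives $\Opt=\max_{x\in\cX}b^Tx$. Conversely, any faster solver for (\ref{reg}) speeds up the design. See \cite{MP} for recent progress on closely related regression problems.
\item Let $A=0$, $L=1$, $S_1=I$ and $\cS=[0,1]$. Then $\Opt^2$ is the optimal value of the covering semidefinite program
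\[
\min_{\mu\ge0}\Big\{\max_{t\in\cT}t^T\mu:\ \sum_k\mu_kT_k\succeq B^TB\Big\}.
\]
Here $\tau$ takes only the values $0$ and $+\infty$. So for $R\ge\Opt$, item (i) provides the feasible point $4\lambda\mu$ with objective at most $(1+23\delta)^2R^2$. Covering semidefinite programs thus reduce to regression at any relative accuracy.
\item The constants and the powers of $\cL$ are large and were not optimized. We make no claim about the practical performance of the design algorithm.
\end{itemize}

\subsection{Beyond ellitopes}\label{sec:smooth}
Call a norm $\pi$ \emph{$\kappa$-smooth} (cf.\ \cite{JN08}) if $\pi^2$ is twice continuously differentiable outside the origin and
\[
\tfrac12h^T\nabla^2[\pi^2](x)h\le\kappa\pi^2(h)\qquad\forall x\ne0,\ \forall h.
\]
For instance, $\ell_p$-norms and Schatten $p$-norms with even $p$ are $(p-1)$-smooth \cite{BCL}, and so are their restrictions to subspaces. Now let $\cX$ be the unit ball of a norm $\pi$, and put $F([u;x])=\|u\|_*^2+\pi^2(x)$.
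\begin{theorem}\label{th:smooth}
Let $\pi$ and $\|\cdot\|_*$ be $\kappa$-smooth, and let a block-diagonal $\widehat P$ be given with $F(z)\le z^T\widehat Pz\le\Delta F(z)$ for all $z$. Let $\beta\in(0,1)$ and $\cL=\ln(2N\Delta/\beta)$. There is a randomized algorithm which computes the exact minimizers of $O(\cL^5)$ functions of the form ``$F$ plus a strongly convex quadratic'' on $\bR^N$, evaluates $\nabla^2F$ at these minimizers, and otherwise performs only polynomial time linear algebra. With probability at least $1-\beta$ it returns a cascade estimate with
\[
\Risk[\widehat w]\le O(1)\,\kappa^2\ln^{3/2}(2\nu)\,\RiskOpt.
\]
\end{theorem}
In contrast to \cite{Ney}, no oracle for maximizing quadratic forms over $\cX$ is assumed. On the other hand, smoothness is a stronger requirement than the type 2 condition used there.

\appendix
\section{The design algorithm}\label{app:alg}
\subsection{Situation and goal}
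We are given $R$, $\delta$, $\beta$ and a number of stages $\mathsf s$. The quantities $c$, $J$, $t_j$ are those of (\ref{param}), so that $t_J\ge11R/\delta$ and $\sum_jt_j\le44R/\delta$. We make two assumptions.

\smallskip\noindent{\bf Ass1}: There is an (unknown) $P^*\succeq0$ with $\tau[P^*+\bB]\le R$, and we know a block-diagonal $P^0\succ0$ with $P^0\succeq P^*$.

\smallskip\noindent{\bf Ass2}: We have an oracle which, given a block-diagonal $M\succ0$ and samples from the distributions $\cN(0,Q_j)$ with $Q_j\succ0$, returns a random block-diagonal $P'\succeq0$ such that $\bE\,\Gamma_Q(P')\ge\Gamma_Q(P^*)-R$.

\smallskip
The goal is to combine the answers of the oracle into a matrix $P$ with $\tau[P+\bB]=O(R/\delta)$.

\subsection{The algorithm}
{\bf 0.} Put
\[
\alpha=\ln\frac{44N}{\delta},\quad\eta=\frac{\delta^3}{64},\quad
\mathsf n=\Big\lceil\frac{2\alpha}{\eta\delta}\Big\rceil,\quad
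\mathsf b=\Big\lceil\frac{72}{\delta^4}\ln\frac{\mathsf s\mathsf n}{\beta}\Big\rceil,\quad
\bar\alpha=\alpha+\frac{4\eta\mathsf n}{\delta},
\]
and let $f(a)=(1+e^a)^{-1}$. Select a polynomial $p$ such that
\begin{equation}\label{poly}
p>0\quad\hbox{and}\quad|p^2-f|\le\varepsilon_0:=\delta^2/(264N)\quad\hbox{on }[-\bar\alpha,\bar\alpha].
\end{equation}
The function $\sqrt f$ is analytic and bounded by 1 in the strip $|{\rm Im}\,a|<\pi/2$. Hence degree $O(\bar\alpha\ln(\bar\alpha/\varepsilon_0))$ suffices \cite[Theorem 8.2]{Tref}.

{\bf 1.} Start with $P=P^0$ and run $\mathsf s$ stages. A stage which starts with $P=\Diag\{\Lambda,\Xi\}$ proceeds as follows.

{\bf 1.1)} Set $M=P+\Diag\{0,\frac14B^T\Lambda^{-1}B\}$ and $Y_j=\alpha M$ for $0\le j\le J$.

{\bf 1.2)} For $\iota=1,\dots,\mathsf n$, call the oracle $\mathsf b$ times independently, with
\[
Q_j=p(M^{-1}Y_j)\,M^{-1}\,p(M^{-1}Y_j)^T.
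\]
Let $P_\iota$ be the average of the answers, and update
\[
Y_j\mapsto Y_j+\eta G_j,\qquad G_j=D_j[P_\iota]+\bB+\delta M.
\]

{\bf 1.3)} Set $\overline P=\frac1{\mathsf n}\sum_\iota P_\iota$ and replace $P$ with $\overline P+4\delta P$.

\subsection{Convergence analysis}
\begin{proposition}\label{pr:alg}
The final $P$ equals $(4\delta)^{\mathsf s}P^0$ plus a nonnegative combination of the oracle's answers with total weight at most $(1-4\delta)^{-1}$. Under Ass1 and Ass2, $\tau[P+\bB]\le22R/\delta$ with probability at least $1-\beta$.
\end{proposition}
{\bf Proof.} The first claim follows from rule 1.3. For the second, consider one stage. By the Schur complement lemma, $M\pm\bB\succeq0$. In items 1--4 we work in coordinates where $M=I$, which does not affect $\Neg(\cdot)$ or $\Gamma_Q$. Let $|\cdot|$ denote the spectral norm. We have $|\bB|\le1$ and, by (\ref{Dbounds}), $|G_j|\le c+2\le4/\delta$. So the spectrum of $Y_j$ stays in $[-\bar\alpha,\bar\alpha]$, and $Q_j=p(Y_j)^2\succ0$. These facts do not use Ass1 or Ass2.

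{\bf 1. Potential.} Let $\psi(a)=\ln(1+e^{-a})$, so that $\psi'=-f$, and let $\Phi=\sum_jt_j\Tr\psi(Y_j)$. For symmetric $Y$ and $E$ with $|E|\le\ln2$ we claim that
\begin{equation}\label{taylor}
\Tr\psi(Y+E)\le\Tr\psi(Y)-\langle f(Y),E\rangle+|E|^2\Tr f(Y).
\end{equation}
In an eigenbasis of $Y+sE$, with eigenvalues $a_k$, the second derivative of $\Tr\psi(Y+sE)$ in $s$ equals $\sum_{k,l}\frac{|f(a_k)-f(a_l)|}{|a_k-a_l|}E_{kl}^2$, with the usual convention when $a_k=a_l$. Since $\ln f$ is 1-Lipschitz, each quotient is at most the logarithmic mean of $f(a_k)$ and $f(a_l)$, and hence at most their arithmetic mean. So for $0\le s\le1$ the second derivative is at most $\langle f(Y+sE),E^2\rangle\le|E|^2e^{|E|}\Tr f(Y)$, by Weyl's inequality. This proves (\ref{taylor}).

{\bf 2. Truncation nearly preserves feasibility.} Given $h$, let $g$ be the minimizer in (\ref{D}) for $P=P^*$. It depends linearly on $h$. With $e=h-g$,
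\[
h^T\bB h-g^T\bB g=2h^T\bB e-e^T\bB e\ge-\tfrac\delta2\|h\|_2^2-(1+\tfrac2\delta)\|e\|_2^2.
\]
As $c\ge1+2/\delta$, it follows that
\[
h^T\big(D_j[P^*]+\bB+\tfrac\delta2I\big)h\ge g^T(P^*+\bB+t_j\bA)g.
\]
Thus the matrix on the left has at most $\mn_{P^*}(t_j)$ negative eigenvalues, and all of them are $\ge-1$. Put $\widehat Q_j=f(Y_j)$ and $\mm=\sum_jt_j\Tr\widehat Q_j$. Since $0\preceq\widehat Q_j\preceq I$, relation (\ref{dyadic}.$a$) gives
\begin{equation}\label{bench}
\sum_jt_j\langle\widehat Q_j,D_j[P^*]+\bB+\delta I\rangle\ge\tfrac\delta2\mm-2R.
\end{equation}

{\bf 3. One step.} Condition on the past. By (\ref{Dbounds}) and (\ref{poly}),
\[
|\Gamma_Q-\Gamma_{\widehat Q}|\le c\,\varepsilon_0N\sum_jt_j\le R/2.
\]
So an answer $P'$ of the oracle satisfies $\bE\,\Gamma_{\widehat Q}(P')\ge\Gamma_{\widehat Q}(P^*)-2R$. Also, $0\le\Gamma_{\widehat Q}\le c\,\mm$. By concavity and Hoeffding's inequality,
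\[
\Gamma_{\widehat Q}(P_\iota)\ge\Gamma_{\widehat Q}(P^*)-2R-\tfrac\delta4\mm,
\]
except with probability at most $\exp(-\mathsf b\delta^4/72)\le\beta/(\mathsf s\mathsf n)$. Assume from now on that this inequality holds at all steps of all stages, which has probability at least $1-\beta$. Together with (\ref{bench}), it gives $\sum_jt_j\langle\widehat Q_j,G_j\rangle\ge\frac\delta4\mm-4R$. Since $\eta|G_j|^2\le\delta/4$, inequality (\ref{taylor}) shows that a step increases $\Phi$ by at most $4\eta R$.

{\bf 4. One stage.} Initially $\Phi\le Ne^{-\alpha}\sum_jt_j\le R$. At the end of the stage, therefore, $\Phi\le5\eta\mathsf nR$. At that moment, by (\ref{Dbounds}) and $\alpha\le\eta\mathsf n\delta/2$,
\[
Y_j\preceq\eta\mathsf n\big(\overline P+2\delta I+\bB+t_j\bA\big)-\tfrac12\eta\mathsf n\delta I.
\]
Hence $Y_j$ has at least $\bar\mn_j:=\mn_{\overline P+2\delta M}(t_j)$ eigenvalues below $-\eta\mathsf n\delta/2$. As $\psi(a)\ge\max[-a,0]$, we obtain $\sum_jt_j\bar\mn_j\le10R/\delta<t_J$. In particular $\bar\mn_J=0$, and (\ref{dyadic}.$b$) yields
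\[
\tau[\overline P+2\delta M+\bB]\le11R/\delta.
\]

{\bf 5. From stage to stage.} Return to the original coordinates. If $\Theta$ is feasible in the definition of $\tau[P+\bB]$, then $\Xi+A^T\Theta A\succeq\frac14B^T\Lambda^{-1}B$. Therefore $\tau[2P-M]\le\tau[P+\bB]$. Since
\[
\overline P+4\delta P+\bB=(\overline P+2\delta M+\bB)+2\delta(2P-M),
\]
the new value of $\tau[P+\bB]$ is at most $11R/\delta$ plus half of the old one. The initial value is at most $R$ by Ass1, and the claim follows by induction.\qed

\section{Proofs for Section \ref{sec:est}}\label{app:two}
\subsection{Proof of Lemma \ref{le:count}}
If $\Theta$ is feasible, then $X+t\bA\succeq\Diag\{0,A^T(tI-\Theta)A\}$. So $\Neg(X+t\bA)$ is at most the number of eigenvalues of $\Theta$ exceeding $t$, and the integral is at most $\Tr(\Theta)$.

Conversely, let the integral be finite. Then $X+\bar t\bA\succeq0$ for some $\bar t$. For $\omega\in{\rm Im}\,A$, the form $z^TXz$ differs by a constant from the nonnegative form $z^T(X+\bar t\bA)z$ on the affine space $\{[u;x]:Ax=\omega\}$. It therefore has a minimizer $z(\omega)$ on this space, which can be chosen linear in $\omega$. Write $z(\omega)^TXz(\omega)=-\omega^T\mathfrak T\omega$, with $\mathfrak T$ symmetric and zero on $({\rm Im}\,A)^\perp$. The positive part $\Theta$ of $\mathfrak T$ is feasible. The injective map $z(\cdot)$ sends the span of the eigenvectors of $\mathfrak T$ with eigenvalues $>t>0$ to a subspace on which $X+t\bA$ is negative definite. Integrating over $t$, we see that $\Tr(\Theta)$ does not exceed the integral.\qed

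\subsection{Proof of Theorem \ref{th:cascade}}
Let $x\in\cX$ be the true signal. Put $\tilde x=\Xi^{1/2}x$, $\tilde x_j=\Xi^{1/2}x_j$, $\tilde A=A\Xi^{-1/2}$, $\tilde B=\frac12\Lambda^{-1/2}B\Xi^{-1/2}$, and
\[
C_j=I+\rho_j\tilde A^T\tilde A,\qquad H_j=\tilde BC_j^{-1}[I,\sqrt{\rho_j}\tilde A^T],\qquad e_j=\tilde B(\tilde x_j-\tilde x).
\]
Then $H_jH_j^T=\tilde BC_j^{-1}\tilde B^T=W(P,\rho_j)=:W_j$. The matrix $\Theta$ attaining $\tau[P+\bB]$ is $\preceq\rho I$, so $\mn_P(\rho)=0$ and $W_{J_0}\preceq I$. Let $\Pi_j=W_j(I+W_j)^{-1}$ for $j<J_0$, and let $\Pi_{J_0}=0$. The normal equations read
\[
C_j(\tilde x_j-\tilde x)+\tilde B^T(e_j-e_{j+1})=\rho_j\tilde A^T\xi-\tilde x,
\]
with the second term absent when $j=J_0$. Multiplying by $\tilde BC_j^{-1}$ gives
\[
e_j=(I-\Pi_j)H_j[-\tilde x;\sqrt{\rho_j}\xi]+\Pi_je_{j+1}.
\]
With $V_0=I$ and $V_{j+1}=V_j\Pi_j$, we get
\[
e_0=\sum_{j=0}^{J_0}E_j[-\tilde x;\sqrt{\rho_j}\xi],\qquad E_j=V_j(I-\Pi_j)H_j.
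\]

\emph{Bias.} For $j<J_0$ we have $(I-\Pi_j)W_j(I-\Pi_j)=\Pi_j(I-\Pi_j)\preceq I-\Pi_j^2$. The same bound holds for $j=J_0$, because $W_{J_0}\preceq I$. Thus
\[
E_jE_j^T\preceq V_jV_j^T-V_{j+1}V_{j+1}^T.
\]
Summing over $j$, the matrix $[E_0,\dots,E_{J_0}]$ has spectral norm at most 1. Hence $\|\bE e_0\|_2^2\le(J_0+1)\,x^T\Xi x$.

\emph{Variance.} Let $N_j=\|V_j\|_{\rm Fro}^2\ge\|E_j\|^2_{\rm Fro}$ and $\Sigma=\sum_{j\le J_0}\rho_jN_j$. By the Cauchy inequality, $\bE\|e_0-\bE e_0\|_2^2\le(J_0+1)\Sigma$. The eigenvalues of $\Pi_j$ lie in $[0,1]$, at most $\mn_P(\rho_j)$ of them exceed $1/2$, and $V_j$ is a contraction. So $N_{j+1}\le\mn_P(\rho_j)+N_j/4$. By (\ref{dyadic}.$a$),
\[
\Sigma\le\rho_0\nu+\sum_{j<J_0}2\rho_j\big(\mn_P(\rho_j)+N_j/4\big)\le\rho+4\rho+\Sigma/2,
\]
that is, $\Sigma\le10\rho$.

Finally, let $a=\max_{u\in\cB_*}u^T\Lambda u$, so that $0\le x^T\Xi x\le\rho-a$. We have
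\[
\|Bx_0-Bx\|\le\sqrt a\,\|\Lambda^{-1/2}(Bx_0-Bx)\|_2=2\sqrt a\,\|e_0\|_2.
\]
Therefore $\bE\|Bx_0-Bx\|^2\le4(J_0+1)a(11\rho-a)\le40(J_0+1)\rho^2$.\qed

\section{Proofs for Section \ref{sec:design}}\label{app:three}
\subsection{Proof of Lemma \ref{le:gauge}}
Write $s=s(v)$, $a=a(v)$ and $\theta=\theta(v)$.

(i) For $a'\in\cA$, H\"older's inequality gives $v^Ta'\le(\sum_ks_k(a'_k)^{q'})^{1/q'}\theta_s(v)\le\theta$. Direct computation shows that $a^Tv=\theta$ and $\sum_ks_ka_k^{q'}=1$. The gradient of $\theta_s^q(v)$ in $s$ is $(1-q)\theta^qa^{q'}$. So optimality of $s$ implies that $s$ maximizes the linear form with coefficients $a^{q'}$ over $\cW$. Hence $\phi(a^{q'})=1$ and $a\in\cA$. The convex function $\theta(\cdot)$ is touched from above at $v$ by the smooth function $\theta_s$. It is therefore differentiable at $v$, with gradient $\nabla\theta_s(v)=a$.

(ii) If $a'\ge0$ and $\phi(a')\le1$, then $a'\le\one$ by (\ref{norm}), so $(a')^{q'}\le a'$ and $a'\in\cA$. If $a'\in\cA$, then again $a'\le\one$. By the choice of $q$, the inequality $a'_k\ge\delta/d$ implies $(a'_k)^{q'-1}\ge e^{-\delta}$. Thus $a'\le(\delta/d)\one+e^\delta(a')^{q'}$, and $\phi(a')\le\delta+e^\delta\le1+3\delta$.

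(iii) Let $a'=a(v')$. On $(0,1]$ the second derivative of $t^{q'}$ is at least $q'/(q-1)$. Also, $s_ka_k^{q'-1}=v_k/\theta$. Therefore
\[
1\ge\sum_ks_k(a_k')^{q'}\ge1+\frac{q'}{\theta}v^T(a'-a)+\frac{q'}{2(q-1)}\sum_ks_k(a'_k-a_k)^2.
\]
Since $a_k\le1$, we have $s_k\ge v_k/\theta\ge1/(d\theta)$. Hence
\[
\|a-a'\|_2^2\le2qd\,v^T(a-a')\le2qd\,(v-v')^T(a-a'),
\]
and (iii) follows.\qed

\subsection{Proof of Theorem \ref{th:main}}
\paragraph{Item (i).} Run the algorithm of Appendix \ref{app:alg} with $P^0=\bT(R\one)$ and $\mathsf s=\lceil\log_2(d/\delta)\rceil$. The oracle draws $\zeta$, solves (\ref{reg}), and returns $(1+\delta)\bT(\widetilde y)$. All matrices $P$, $P_\iota$ and $\overline P$ are of the form $\bT(\cdot)$ and are stored as vectors.

Let $R\ge\Opt$, let $y^*$ solve (\ref{design}), and put $P^*=\bT(y^*)$. Then Ass1 follows from (\ref{norm}). Ass2 follows from Proposition \ref{pr:key} and $\widetilde y\ge y(\zeta)$. Proposition \ref{pr:alg} now gives the bound on $\tau$. For any $R$, Lemma \ref{le:gauge}(ii) and (\ref{approx}) give $\phi(\widetilde y)\le(1+5\delta)R$. So the output satisfies
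\[
\phi(y)\le2^{-\mathsf s}dR+\frac{(1+\delta)(1+5\delta)}{1-4\delta}R\le(1+23\delta)R.
\]
The number of regression problems is $\mathsf s\mathsf n\mathsf b=O(\delta^{-8}\cL^3)$.

It remains to explain how to sample. Let $P=\bT(y)$ at the current stage. With independent standard Gaussian vectors $g_k$, we have $\sum_k\sqrt{y_k}\,U_k^Tg_k\sim\cN(0,P)$. Adding $[0;\frac12B^T\Lambda^{-1}\gamma]$, where $\gamma\sim\cN(0,\Lambda)$ is generated independently in the same way, gives a sample from $\cN(0,M)$. Multiplying it by $M^{-1}$ and then by $p(M^{-1}Y_j)$ gives a sample from $\cN(0,Q_j)$. The matrix $Y_j$ is never formed. By the second formula in (\ref{D}), multiplication by $M^{-1}Y_j$ takes $O(\mathsf n)$ elementary operations, and the degree of $p$ is ${\rm poly}(\cL/\delta)$.

\paragraph{Item (ii).} We use Gaussian trace estimation \cite{AT}: for $X\succeq0$, the average of $O(\ln(2/\beta'))$ independent values $g^TXg$, $g\sim\cN(0,I)$, is within a factor 2 of $\Tr X$ with probability at least $1-\beta'$. We apply it to $W=W(P,t)$ and to polynomials of
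\[
\Pi(P,t):=W(I+W)^{-1}=\tfrac14\Lambda^{-1/2}B\big(\Xi+tA^TA+\tfrac14B^T\Lambda^{-1}B\big)^{-1}B^T\Lambda^{-1/2}.
\]
If we write $g=\Lambda^{-1/2}\gamma$ with $\gamma\sim\cN(0,\Lambda)$, the square roots disappear and only elementary operations are needed. We choose $\beta'$ so that all trace estimates below are correct with probability at least $1-\beta/2$.

\emph{Localizing $\Opt$.} Note that $W(sP,st)=s^{-2}W(P,t)$. Let $\varrho^2$ be the largest eigenvalue of $W(\bT(\one),1)$. Then $\mn_{\varrho\bT(\one)}(\varrho)=0$, so $\Opt\le\Upsilon(\varrho\one)\le(d+\nu)\varrho$. An optimal pair satisfies $y^*\le\Opt\cdot\one$ and $\Theta\preceq\Opt\cdot I$, so $\varrho\le\Opt$. An estimate of $\Tr W(\bT(\one),1)\in[\varrho^2,\nu\varrho^2]$ therefore yields a list of $O(\cL)$ powers of two, one of which lies in $[\Opt,2\Opt)$. For each $R$ in the list we run the algorithm of item (i) with $\delta=1/8$ and with $\beta/2$ in place of $\beta$. Its output $y$ satisfies $\phi(y)\le4R$.

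\emph{Testing an output.} Let $P=\bT(y)$, and extend the grid $t_j=2^jR/\nu$ up to $J'=\lceil\log_2(4000\nu)\rceil$. Let $\chi(a)$ be the probability that a binomial variable with parameters $(k,a)$ is at least $0.65k$. This is a polynomial mapping $[0,1]$ into itself. By Hoeffding's inequality, for some $k=O(\ln(2\nu))$ we have $\chi\le(16000\nu)^{-1}$ on $[0,\frac12]$ and $\chi\ge\frac12$ on $[\frac45,1]$. Estimate
\[
V=\sum_{j\le J'}t_j\Tr\chi(\Pi(P,t_j))
\]
within a factor 2, and accept $R$ if the estimate is at most $800R$.

If $\tau[P+\bB]\le176R$, then $V\le352R+R$ by (\ref{dyadic}.$a$), and $R$ is accepted. By item (i), this happens for the value $R\in[\Opt,2\Opt)$ with probability at least $1-\beta/2$. Conversely, if $R$ is accepted, then $V\le1600R$. Since $\mn_{2P}(2t_j)$ counts the eigenvalues of $W(P,t_j)$ exceeding 4, we get $\sum_jt_j\mn_{2P}(2t_j)\le2V\le3200R<t_{J'}$. By (\ref{dyadic}.$b$) on the grid $\{2t_j\}$, $\tau[2P+\bB]\le6402R$. We return $2y$ and $\rho=6410R$ for the smallest accepted $R$.

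\paragraph{Item (iii).} For $G=\{g_{ji}\}$ put
\[
\|G\|_{\circ}^2=\sum_{j,i}\frac{t_j}{r}g_{ji}^T(t_j\bA+cM)g_{ji},\qquad\bar v_k(G)=\sum_{j,i}\frac{t_j}{r}g_{ji}^T\bT_kg_{ji}.
\]
By (\ref{approx}), at every stage $M\succeq(\delta R/d)\bT(\one)$. Consequently,
\begin{equation}\label{vbar}
\sum_k\bar v_k(G)\le\frac{d}{3R}\|G\|_\circ^2.
\end{equation}
At any point $Z$, the function $R\theta(v(\cdot))$ is touched from above by $R\theta_s(v(\cdot))$ with $s=s(v(Z))$. By (\ref{hess}), the Cauchy inequality and $a_k\le1$, the second order Taylor coefficient of this majorant in direction $G$ is at most $(2q-1)R\sum_k\bar v_k(G)\le qd\|G\|_\circ^2$. So the continuous function $qd\|Z\|_\circ^2-R\theta(v(Z))$ has nonnegative lower second symmetric derivative along every line, and is therefore convex. Thus the objective of (\ref{reg}) has condition number at most $1+qd$ in the Euclidean norm $\|\cdot\|_\circ$.

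Apply the Fast Gradient method \cite[Section 2.2]{Nes} in this norm, starting at $Z=0$. An iteration needs one evaluation of $a(\cdot)$ and $O(rJ)$ elementary operations. Its ridge solves involve only $\Lambda$ and the blocks of the matrices $t_j\bA+cM$, all of which are fixed during a stage. Strong convexity and monotonicity of $\theta$ give
\[
\|Z^*\|_\circ^2\le\varpi:=c\sum_{j,i}\frac{t_j}{r}\|\zeta_{ji}\|_M^2.
\]
After $k$ iterations, therefore, $\|Z-Z^*\|_\circ^2\le2(1+qd)\,\varpi\exp(-k/\sqrt{1+qd})$. By (\ref{vbar}),
\[
\|v(Z)-v(Z^*)\|_1\le\frac{d}{3R}\|Z-Z^*\|_\circ\|Z+Z^*\|_\circ.
\]
By Lemma \ref{le:gauge}(iii), $O\big(\sqrt{qd}\,\ln[qd(2+\varpi/R)/\delta]\big)$ iterations ensure $\|a(v(Z))-a(v(Z^*))\|_\infty\le\delta/(2d)$. Then $\widetilde y=R\,a(v(Z))+\frac{3\delta R}{2d}\one$ satisfies (\ref{approx}). Finally, $\langle Q_j,M\rangle\le2N$ by (\ref{poly}), so $\bE\varpi=O(NR/\delta^2)$. By Jensen's inequality, the expected number of iterations is $O(\sqrt{qd}\,\cL)$.\qed

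\subsection{Proof of Theorem \ref{th:smooth}}
In this proof, $\Opt$ denotes the minimum of $\ms[P]+\tau[P+\bB]$ over block-diagonal $P\succeq0$, and $P^*$ is a minimizer. Note that $\kappa\ge1$.

{\bf 1. Design.} Let $R\ge\Opt$ and $\delta=1/8$. Then $z^TP^*z\le RF(z)$, so Ass1 holds with $P^0=R\widehat P$. The oracle draws one vector $\zeta_j\sim\cN(0,Q_j)$ for each $j$ and finds the minimizer $z_j$ in
\[
\cE_j(\zeta_j)=\min_z\big\{RF(z)+t_jz^T\bA z+c\|z-\zeta_j\|_M^2\big\}.
\]
It returns $P'=\sum_jP'_j$, where $P'_j=\frac R2\nabla^2F(z_j)$. A block of $z_j$ vanishes only if the same block of $\zeta_j$ does, so $P_j'$ is almost surely well defined. Differentiating the optimality condition and using (\ref{D}) gives $\frac12\nabla^2\cE_j(\zeta_j)=D_j[P_j']$. The function $\cE_j$ is homogeneous of degree 2 and has a Lipschitz gradient. By the identities of Stein and Euler,
\[
\bE\langle Q_j,D_j[P'_j]\rangle=\tfrac12\bE\,\zeta_j^T\nabla\cE_j(\zeta_j)=\bE\,\cE_j(\zeta_j)\ge\langle Q_j,D_j[P^*]\rangle.
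\]
As $P'\succeq P'_j$, Ass2 holds.

By smoothness, $\ms[P']\le2\kappa(J+1)R$. With $\mathsf s=\lceil\log_2(2\Delta)\rceil$, Proposition \ref{pr:alg} gives $\ms[P]\le R+4\kappa(J+1)R$ for every $R$. For $R\ge\Opt$ it also gives $\tau[P+\bB]\le176R$ with the prescribed probability. The search over $R$ from the proof of Theorem \ref{th:main}(ii) applies with $\widehat P$ and $2\Delta$ in place of $\bT(\one)$ and $d$. Altogether, $O(\cL^5)$ minimizations produce, with probability at least $1-\beta$, a matrix $P$ and a number $\rho$ with
\[
\ms[P]+\tau[P+\bB]\le\rho\le O(1)\,\kappa\ln(2\nu)\,\Opt.
\]
By Theorem \ref{th:cascade}, it remains to show that $\Opt\le O(1)\kappa\,\RiskOpt$.

{\bf 2. Lower bound.} We adapt the Gaussian prior argument of \cite{JN18}. The problem defining $\Opt$ is strictly feasible. So there is a Lagrange multiplier $Q\succeq0$ such that
\[
\ms[P]+\Tr(\Theta)-\big\langle Q,P+\bB+\Diag\{0,A^T\Theta A\}\big\rangle\ge\Opt
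\]
for all block-diagonal $P\succeq0$ and all $\Theta\succeq0$. Let $Q_x$ be the lower diagonal block of $Q$. By homogeneity,
\[
\langle Q,P\rangle\le\ms[P],\qquad AQ_xA^T\preceq I,\qquad-\langle Q,\bB\rangle\ge\Opt>0.
\]
Let $[u;x]\sim\cN(0,Q)$. By the last inequality, $u$ and $x$ are almost surely nonzero. The identities of Euler and Stein give
\[
\bE\pi^2(x)=\big\langle Q_x,\tfrac12\bE\nabla^2[\pi^2](x)\big\rangle\le\kappa,
\]
and likewise $\bE\|u\|_*^2\le\kappa$. Hence $\Opt\le-\bE\,u^TBx\le\sqrt\kappa\,(\bE\|Bx\|^2)^{1/2}$.

Take $\gamma x$ with $\gamma=1/(4\sqrt\kappa)$ as a random signal. It lies in $\cX$ with probability at least $15/16$. So, by Markov's inequality, the error of any estimate $\widehat w$ is at most $4\,\Risk[\widehat w]$ with probability greater than $1/2$. On the other hand, the posterior distribution of the signal is Gaussian with covariance
\[
\gamma^2Q_x^{1/2}\big(I+\gamma^2Q_x^{1/2}A^TAQ_x^{1/2}\big)^{-1}Q_x^{1/2}\succeq\tfrac12\gamma^2Q_x.
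\]
By Anderson's inequality \cite{And}, the event $\gamma\|Bx\|/\sqrt2\le4\,\Risk[\widehat w]$ also has probability greater than $1/2$. For a centered Gaussian vector, the root mean square of any norm is at most $O(1)$ times its median \cite[Section 3.1]{LT}. We conclude that $(\bE\|Bx\|^2)^{1/2}\le O(1)\sqrt\kappa\,\RiskOpt$, as required.\qed

\end{document}
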